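\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\IFR}{\mathrm{IFR}}
\newcommand{\IFRA}{\mathrm{IFRA}}
\newcommand{\NBU}{\mathrm{NBU}}
\newcommand{\LC}{\mathrm{LC}}
\numberwithin{equation}{section}

\begin{document}

\title{Aging Lifetimes and Benford's Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weibull lifetimes of modest shape are almost Benford. We determine how much closer to Benford's law a lifetime with a density can be if it ages at least as fast as a Weibull of shape $\gamma$, meaning that its failure rate divided by $x^{\gamma-1}$ is non-decreasing. For every $\gamma>0$ and every base $B$ we find the least possible $L_1$ and Kolmogorov--Smirnov distances to the Benford law of the significand, and we construct lifetimes attaining them. These distances vanish precisely when $B^\gamma$ is at most an explicit constant, approximately $8.218$. In particular, a lifetime with increasing failure rate can be exactly Benford in base $8$, even with a log-concave density, but not in base $9$ or higher. For large $\gamma$ the Weibull is optimal in $L_1$ up to an exponentially small error.
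\end{abstract}

\maketitle

\section{Introduction to Benford's Law for Lifetimes}

Fix a base $B>1$. The significand of $x>0$ is the unique number in $[1,B)$ of the form $xB^{k}$ with $k$ an integer. A positive random variable $X$ is \emph{Benford} base $B$ if
\begin{equation}\label{eq:benford}
\Prob(\text{the significand of $X$ is at most } s)\ =\ \log_B s \qquad (1\le s<B),
\end{equation}
or equivalently if $\log_B X \bmod 1$ is uniformly distributed. In base $10$ such a variable begins with the digit $1$ about $30\%$ of the time. We always mean the full law \eqref{eq:benford}, and not just its consequence for the first digit.

The law goes back to Newcomb \cite{Ne} and Benford \cite{Ben}; see \cite{BH} for a survey. It is now widely used to screen data for errors and fraud. For this purpose one needs to know how far honest data should be from the law, and whether some departure is forced by the way the data arise.

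We answer this question for the lifetimes of things that wear out. Already the assumption that the failure rate never decreases rules out Benford's law in base $10$, although it does not do so in base $8$. After discussing earlier work in \S\ref{sec:earlier} and collecting definitions in \S\ref{sec:prelim}, we give the exact size of the unavoidable deviation in Theorem \ref{thm:main}. The proof is in \S\ref{sec:proof}. Companion results for three other notions of aging are proved in Appendix \ref{app:other}.

\section{Earlier Work on Survival Distributions}\label{sec:earlier}

Hill \cite{Hi} asked which common distributions satisfy Benford's law, and Leemis, Schmeiser and Evans \cite{LSE} took up the question for parametric survival models. The exponential distribution was analyzed in \cite{EL,MN}. D\"umbgen and Leuenberger \cite{DL} gave general upper bounds for the deviation and applied them to the Weibull variable $Z_{\alpha,\gamma}$, defined by $\Prob(Z_{\alpha,\gamma}>x)=\exp(-(x/\alpha)^\gamma)$.

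Our question comes from the paper of Cuff, Lewis and Miller \cite{CLM}. They show by Poisson summation that $\log_B Z_{\alpha,\gamma}\bmod 1$ has density
\[
1+2\sum_{m=1}^\infty \Re\left(e^{-2\pi i m(z-\log_B\alpha)}\,\Gamma\Big(1+\frac{2\pi i m}{\gamma\log B}\Big)\right),
\]
and they plot its Kolmogorov--Smirnov and $L_1$ distances from the uniform density. The fit is good for $\gamma$ near $1$ and deteriorates as $\gamma$ grows. The Weibull failure rate is proportional to $x^{\gamma-1}$, so $\gamma$ measures the speed of aging. How much of the deviation is caused by aging, and how much could be removed by choosing another model?

Without a restriction on shape there are many exactly Benford densities, including smooth ones \cite{LSE,Oz}. The sharp lower bounds known to us concern parametric families or the rescalings of one variable. The closest work is that of Berger and Twelves \cite{BT}, who study the deviation as the scale varies and find the least deviation of a uniform distribution. In base $10$ the least Kolmogorov--Smirnov distance is $0.0758\ldots$, or $0.134\ldots$ for positive uniform variables (see also \cite{BH}). Here the minimum is taken over the nonparametric aging classes of reliability theory.

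Two classical ideas from that theory enter our proofs. One is comparison with an exponential survival function \cite{BP}, and the other is Glaser's use of the logarithmic derivative of a density to control its failure rate \cite{Gl}.

\section{Mathematical Preliminaries}\label{sec:prelim}

A \emph{lifetime} is a positive random variable $X$ with a density $f$. Its survival function is $S(x)=\Prob(X>x)$, its cumulative hazard is $H=-\log S$, and its failure rate is $h=f/S$, defined where $S>0$. We use four standard classes.
\begin{enumerate}
\item $\LC$ (log-concave): $f$ is log-concave.
\item $\IFR$ (increasing failure rate): $h$ is non-decreasing, that is, $H$ is convex.
\item $\IFRA$ (increasing failure rate on average): $H(x)/x$ is non-decreasing.
\item $\NBU$ (new better than used): $S(x+y)\le S(x)S(y)$ for all $x,y\ge0$.
\end{enumerate}
These classes are invariant under rescaling, and $\LC\subset\IFR\subset\IFRA\subset\NBU$; see \cite{BP}. For any one of them, say $\mathcal C$, we write $X\in\mathcal C_\gamma$ if $X^\gamma\in\mathcal C$. Thus $X\in\IFR_\gamma$ means that $h(x)/x^{\gamma-1}$ is non-decreasing. Each $\mathcal C_\gamma$ contains all Weibulls of shape at least $\gamma$.

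Let $F_B$ be the distribution function of $\log_BX\bmod 1$. Its density is given almost everywhere by
\begin{equation}\label{eq:fold}
F_B'(\log_B y \bmod 1)\ =\ \log B\sum_{k\in\mathbb Z}B^ky\,f(B^ky).
\end{equation}
The Kolmogorov--Smirnov distance and the total variation distance (half the $L_1$ distance) are
\[
K(X)=\max_{0\le z\le 1}|F_B(z)-z|,\qquad D(X)=\frac12\int_0^1|F_B'(z)-1|\,dz.
\]
With $t_+=\max(t,0)$ we have $D=\int(F_B'-1)_+=\int(1-F_B')_+$. As in \cite{DL} we also use the Kuiper distance $V(X)$, the maximum of $F_B(z)-z$ minus its minimum. This is the largest difference between the probability and the length of an arc of $\mathbb R/\mathbb Z$. The following elementary facts relate the three distances (compare \cite{BT}).

\begin{lem}\label{lem:dist}
We have $V\le D$ and $V\le 2K$. Rescaling $X$ does not change $V$ or $D$, and some rescaling has $K=V/2$.
\end{lem}

\begin{proof}
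The inequalities follow from the definitions. Extend $A(z)=F_B(z)-z$ to a continuous function of period $1$. Rescaling rotates $\mathbb R/\mathbb Z$, and replaces $A(z)$ by $A(z+z_0)-A(z_0)$. Choose $z_0$ so that $A(z_0)$ is the midpoint of the range of $A$.
\end{proof}

Finally, for $c>0$ put
\[
E(c)\ =\ \int_0^\infty\Big(ce^{-x}-\frac1x\Big)_+dx.
\]
This is zero exactly when $c\le e$. For $c\ge e$, let $p\le1\le q$ be the solutions of $cxe^{-x}=1$. Then
\begin{equation}\label{eq:E}
E(c)\ =\ c(e^{-p}-e^{-q})-\log(q/p).
\end{equation}

\section{Main Results}\label{sec:results}

Throughout, $B>1$ and $\gamma>0$ are real, and $b=B^\gamma$. Define
\begin{equation}\label{eq:cb}
c(b)=\max_{1/b\le u\le1}\ \min_{x\ge1}\ \frac{\log(x/u)}{e^{-u}+e^{-bu}-e^{-x}},
\qquad
\delta(b)=\frac{E(c(b))}{\log b}.
\end{equation}

\begin{thm}\label{thm:main}
In base $B$,
\[
\min_{X\in\IFR_\gamma}D(X)=\delta(b),\qquad \min_{X\in\IFR_\gamma}K(X)=\frac{\delta(b)}2,
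\]
and one lifetime attains both minima. The class $\IFR_\gamma$ contains a Benford lifetime if and only if $b\le b_{\IFR}$, where
\[
b_{\IFR}\ =\ \min\left\{v/u:\ 0<u\le1\le v,\ \ \log u+e^{1-u}+e^{1-v}\le1\right\}.
\]
\end{thm}

For log-concave densities we determine exactly how flat $F_B'$ can be.

\begin{thm}\label{thm:lc}
In base $B$,
\[
\max_{X\in\LC_\gamma}\frac{\operatorname{ess\,inf}F_B'}{\operatorname{ess\,sup}F_B'}=\min(1,\rho(b)),
\qquad \rho(b)=\min_{1/b\le u\le1}\left(ue^{1-u}+bue^{1-bu}\right).
\]
The class $\LC_\gamma$ contains a Benford lifetime if and only if $b\le b_{\LC}$, where
\[
b_{\LC}\ =\ \min\left\{v/u:\ 0<u\le1\le v,\ \ ue^{1-u}+ve^{1-v}\le1\right\}.
\]
\end{thm}

Numerically, $b_{\LC}\approx8.009$ and $b_{\IFR}\approx8.218$. In Appendix \ref{app:num} we prove the bounds $8<b_{\LC}\le b_{\IFR}\le 8.24$ and $\delta(10)>0.0074$. Taking $\gamma=1$ gives the following.

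\begin{cor}\label{cor:eight}
In each of the bases $2,3,\dots,8$ there is a Benford lifetime with a log-concave density. In no base $B\ge9$ is there a Benford lifetime with increasing failure rate. In base $10$, every lifetime with increasing failure rate has $D>0.0074$ and $K>0.0037$.
\end{cor}

The two weaker notions of aging are easier to treat, and the first of them shows that the Weibull is nearly optimal when $\gamma$ is large.

\begin{thm}\label{thm:weak}
In base $B$ the following hold.
\begin{enumerate}
\item The minimum of $D$ over $\IFRA_\gamma$ is $E(\log b)/\log b$, and the minimum of $K$ is half of this. Thus $\IFRA_\gamma$ contains a Benford lifetime if and only if $b\le e^e$.
\item For every $\alpha>0$,
\[
\frac{E(\log b)}{\log b}\ \le\ \delta(b)\ \le\ D(Z_{\alpha,\gamma})\ \le\ \frac{E(\log b)}{\log b}+\frac{1+\gamma\log B}{B^\gamma}.
\]
\item The class $\NBU_\gamma$ contains a Benford lifetime if and only if $b\le16$.
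\end{enumerate}
\end{thm}

For illustration, here are rounded numerical values of $D$ in base $10$. They are not used in any proof.
\begin{center}
\medskip
\begin{tabular}{l|ccc}
 & Weibull & best in $\IFR_\gamma$ & best in $\IFRA_\gamma$\\ \hline
$\gamma=1$ (exponential) & $0.036$ & $0.0075$ & $0$\\
$\gamma=2$ (Rayleigh) & $0.221$ & $0.216$ & $0.199$
\end{tabular}
\medskip
\end{center}
Within $\IFR_\gamma$, the decimal deviation studied in \cite{CLM} can therefore be removed entirely when $\gamma\le\log_{10}b_{\IFR}\approx0.915$. At $\gamma=1$ it can be reduced by a factor of about five, and at $\gamma=2$ by only about two percent.

\section{Proof of Main Result}\label{sec:proof}

Since $\log_BX=\log_b(X^\gamma)$, in all proofs we work with $Y=X^\gamma$ in base $b$. We write $L=\log b$.

For the lower bound we find two adjacent arcs which cannot both receive their Benford probabilities. For the upper bound we keep the middle of an exponential density, and replace its tails by pieces which fill the gaps left by the middle in \eqref{eq:fold}.

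\subsection{An inequality for two arcs}

\begin{lem}\label{lem:arcs}
Let $Y\in\IFR$ and $0<u<p<q\le bu$. Then
\begin{equation}\label{eq:arcs}
\log\frac pu-LV(Y)\ \le\ \frac{e^{-u}-e^{-p}+e^{-bu}}{e^{-p}-e^{-q}}\left(\log\frac qp+LV(Y)\right).
\end{equation}
\end{lem}

\begin{proof}
Let $\omega\le\infty$ be the right end of the support of $Y$. The function
\[
\Delta(y)=H(yq)-H(yp)=y\int_p^qh(yx)\,dx
\]
is continuous and non-decreasing on $(0,\omega/q)$, with limits $0$ and $\infty$ at the two ends. We may therefore rescale $Y$ so that $\Delta(1)=q-p$.

Let $0<y\le1$ and $r=\Delta(y)/(q-p)$, so that $0\le r\le1$. By convexity,
\begin{equation}\label{eq:chord}
S(yx)\ \le\ S(yp)\,e^{-r(x-p)}\qquad\text{for } x\notin(p,q),
\end{equation}
with equality at $x=p$ and $x=q$. Using the convexity of the exponential function, we obtain
\begin{align*}
\Prob(yu<Y\le yp)&\ \le\ S(yp)\big(e^{r(p-u)}-1\big)\ \le\ rS(yp)\big(e^{p-u}-1\big),\\
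\Prob(yp<Y\le yq)&\ =\ S(yp)\big(1-e^{r(p-q)}\big)\ \ge\ rS(yp)\big(1-e^{p-q}\big).
\end{align*}
Hence
\begin{equation}\label{eq:lowerlayers}
\Prob(yu<Y\le yp)\ \le\ \frac{e^{-u}-e^{-p}}{e^{-p}-e^{-q}}\ \Prob(yp<Y\le yq).
\end{equation}
Taking $y=1$ and $x=bu$ in \eqref{eq:chord} also gives
\begin{equation}\label{eq:upperlayers}
\Prob(Y>bu)\ \le\ \frac{e^{-bu}}{e^{-p}-e^{-q}}\ \Prob(p<Y\le q).
\end{equation}
Put $I=\bigcup_{k\in\mathbb Z}(b^ku,b^kp]$ and $J=\bigcup_{k\in\mathbb Z}(b^kp,b^kq]$. The intervals of $I$ with $k\ge1$ all lie in $(bu,\infty)$. Summing \eqref{eq:lowerlayers} over $y=b^k$ with $k\le0$ and adding \eqref{eq:upperlayers}, we find
\[
\Prob(Y\in I)\ \le\ \frac{e^{-u}-e^{-p}+e^{-bu}}{e^{-p}-e^{-q}}\ \Prob(Y\in J).
\]
The sets $I$ and $J$ correspond to arcs of lengths $\log(p/u)/L$ and $\log(q/p)/L$. Their probabilities differ from these lengths by at most $V(Y)$, which gives \eqref{eq:arcs}.
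\end{proof}

\subsection{Choosing the parameters}

For $c>0$ set
\[
\varphi(y)=cye^{-y},\qquad g(y)=\frac1y-ce^{-y},\qquad G(y)=\log y+c(e^{-y}+e^{-by}).
\]
We use three forms of the derivative of $G$:
\begin{equation}\label{eq:Gprime}
G'(y)\ =\ \frac{1-\varphi(y)-\varphi(by)}{y}\ =\ g(y)-bce^{-by}\ =\ bg(by)-ce^{-y}.
\end{equation}
When $c\ge e$, we let $p\le1\le q$ be the solutions of $\varphi=1$. Then $g>0$ outside $[p,q]$, and there we put $\eta=-g'/g$.

\begin{lem}\label{lem:eta}
Let $c\ge e$. There are $y_-\in(0,p)$ and $y_+>q$ such that, for $y\notin[p,q]$, we have $\eta'(y)\ge0$ if and only if $y_-\le y\le y_+$.
\end{lem}

\begin{proof}
Differentiation gives $y^4g(y)^2\eta'(y)=P(y)-1$, where
\[
P(y)=\varphi(y)\big(1+(y-1)^2\big),\qquad P'(y)=-ce^{-y}(y-1)(y^2-4y+2).
\]
The function $P$ tends to $0$ at $0$ and at $\infty$, and its only local minimum in between is $P(1)=c/e\ge1$. So $\{P\ge1\}$ is a compact interval. It contains $[p,q]$ in its interior: if $c>e$ then $P>1$ on $[p,q]$, and if $c=e$ then $p=q=1$ is the local minimum.
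\end{proof}

Let $M=\min_{x\ge1}(\log x+ce^{-x})$. For $u\in[1/b,1]$,
\[
G(u)-M\ =\ \max_{x\ge1}\left(c\,(e^{-u}+e^{-bu}-e^{-x})-\log(x/u)\right).
\]
Comparing with \eqref{eq:cb}, whose denominators are positive, we see that
\begin{equation}\label{eq:sign}
\min_{[1/b,1]}G-M\quad\text{has the same sign as}\quad c-c(b).
\end{equation}
Take $c=e$ for a moment, so that $M=1$. By the definition of $b_{\IFR}$, the minimum of $G$ on $[1/b,1]$ exceeds $1$ if $b<b_{\IFR}$. If $b>b_{\IFR}$ it is less than $1$, as one sees by evaluating at the $u$ of an optimal pair $(u,v)$. By continuity it equals $1$ at $b=b_{\IFR}$. Thus $c(b)-e$ has the same sign as $b-b_{\IFR}$, and
\begin{equation}\label{eq:zero}
\delta(b)=0\quad\Longleftrightarrow\quad b\le b_{\IFR}.
\end{equation}

Now suppose $b\ge b_{\IFR}$. Take $c=c(b)\ge e$, and abbreviate $E=E(c)$. Let $u$ minimize $G$ on $[1/b,1]$, and put $v=bu$. The minimum defining $M$ is attained at $q$, so \eqref{eq:sign} gives
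\begin{equation}\label{eq:balance}
G(u)\ =\ M\ =\ \log q+ce^{-q}.
\end{equation}
As $\varphi(1)\ge1$, we have $G'(1/b)<0$ and $G'(1)<0$. Moreover $G(1)>c/e\ge M$. Hence $u$ is an interior point, with $G'(u)=0$ and $G''(u)\ge0$. In particular $\varphi(u)+\varphi(v)=1$, which forces
\[
q/b<u<p\le q<v.
\]
On $(q/b,p)$ define
\begin{equation}\label{eq:psichi}
\psi(y)=\log\frac{g(y)}{bce^{-by}},\qquad \chi(y)=\log\frac{bg(by)}{ce^{-y}}.
\end{equation}
The second formula makes sense for all $y>q/b$. By \eqref{eq:Gprime} both functions have the sign of $G'$, and their derivatives are $\psi'(y)=b-\eta(y)$ and $\chi'(y)=1-b\eta(by)$. The conditions $G'(u)=0$ and $G''(u)\ge0$ therefore give
\begin{equation}\label{eq:second}
\psi(u)=\chi(u)=0,\qquad \eta(u)\le b,\qquad b\eta(v)\le1.
\end{equation}

\subsection{The lower bound and the extremal lifetime}

\begin{proof}[Proof of Theorem \ref{thm:main}]
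By Lemma \ref{lem:dist} and \eqref{eq:zero}, it suffices to show that every $Y\in\IFR$ has $V(Y)\ge\delta(b)$, and that some $Y\in\IFR$ has $D(Y)=\delta(b)$.

\medskip\noindent\emph{Step 1: the lower bound.} We may assume $b>b_{\IFR}$, so that $p<q$. By \eqref{eq:E} and \eqref{eq:balance},
\[
c(e^{-p}-e^{-q})=\log\frac qp+E,\qquad c(e^{-u}-e^{-p}+e^{-bu})=\log\frac pu-E.
\]
Thus \eqref{eq:arcs} becomes an equality if $LV(Y)$ is replaced by $E$. Its left side decreases with $V(Y)$ and its right side increases, so $LV(Y)\ge E$.

\medskip\noindent\emph{Step 2: the construction.} Let $b\ge b_{\IFR}$. For $u\le y\le p$ put
\[
R(y)=\int_y^pg(t)\,dt,\qquad N(y)=R(y)-ce^{-by}=\log p+ce^{-p}-G(y).
\]
Then $N(u)=E\ge0$ by \eqref{eq:balance}, while $N(p)<0$. Let $a$ be the largest zero of $N$ in $[u,p)$. Since $N<0$ on $(a,p]$ and $N'=-G'$,
\begin{equation}\label{eq:a}
R(a)=ce^{-ba},\qquad R(y)\le ce^{-by}\ \text{ on }[a,p],\qquad \psi(a)\ge0.
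\end{equation}
Define
\begin{equation}\label{eq:extremal}
f(x)\ =\ \begin{cases}
b\,g(bx) & \text{if } q/b<x<u,\\
ce^{-x} & \text{if } u\le x<ba,\\
g(x/b)/b & \text{if } ba\le x<bp,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
We will show that $f/L$ is the density we want.

Put $y_*=\max(u,y_-)$. Lemma \ref{lem:eta} and \eqref{eq:second} give $\eta\le b$ on $[u,y_*]$, and so $\psi\ge0$ there. On $[y_*,p)$ the function $\psi$ is concave. Since $\psi(a)\ge0$, we conclude that
\begin{equation}\label{eq:psipos}
\psi\ge0\ \text{ and }\ G'\ge0\qquad\text{on }[u,\max(a,y_*)].
\end{equation}

\medskip\noindent\emph{Step 3: the distance from Benford's law.} For $y\in(q/b,q)$, only the terms $k=0$ and $k=1$ contribute to $W(y)=\sum_kb^kyf(b^ky)$. Using $yg(y)=1-\varphi(y)$, we find
\begin{equation}\label{eq:W}
W(y)\ =\ \begin{cases}
1&\text{on }(q/b,u)\cup(a,p),\\
1-yG'(y)&\text{on }(u,a),\\
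\varphi(y)&\text{on }(p,q).
\end{cases}
\end{equation}
Now $G(a)-G(u)=N(u)-N(a)=E$, and $\int_p^q(\varphi(y)-1)\,dy/y=E$. Therefore
\[
\int_0^\infty f(x)\,dx\ =\ \int_{q/b}^qW(y)\,\frac{dy}y\ =\ L-E+E\ =\ L.
\]
Let $Y$ have density $f/L$. By \eqref{eq:fold}, the density of $\log_bY\bmod1$ at $\log_by$ is $W(y)$. By \eqref{eq:psipos} this exceeds $1$ only for $y\in(p,q)$, and hence $D(Y)=E/L=\delta(b)$.

\medskip\noindent\emph{Step 4: the failure rate before $ba$.} We claim $v\le y_+$. Otherwise $\eta$ decreases on $[v,\infty)$, and \eqref{eq:second} gives $\chi'\ge0$ on $[u,\infty)$. Then $\chi(1)\ge0$, contradicting $G'(1)<0$.

It follows that on $(q/b,u)$ the function $-f'(x)/f(x)=b\eta(bx)$ is non-decreasing and at most $1$. Also $f$ is continuous at $u$, because $\chi(u)=0$. So if we replace $f$ by $ce^{-x}$ on $[ba,\infty)$, we obtain a log-concave function. By \eqref{eq:a} this replacement preserves the mass beyond $ba$, and hence the failure rate before $ba$. As $\LC\subset\IFR$, the failure rate of $Y$ is non-decreasing on $(0,ba)$. It equals $1$ on $[u,ba)$.

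\medskip\noindent\emph{Step 5: the failure rate after $ba$.} For $a\le y<p$, the failure rate at $by$ is $h_0(y)/b$, where $h_0=g/R$. By \eqref{eq:a} we have $h_0(a)\ge b$, so the failure rate does not drop at $ba$. Since $h_0'=h_0(h_0-\eta)$, it remains to check that $h_0\ge\eta$ on $[a,p)$.

If $y\ge y_-$, then $\eta$ is non-decreasing on $[y,p)$, and
\[
\eta(y)R(y)\ \le\ \int_y^p\eta(t)g(t)\,dt\ =\ g(y).
\]
If $a\le y<y_-$, then \eqref{eq:psipos} and \eqref{eq:a} give $g(y)\ge bce^{-by}\ge bR(y)$, so $h_0(y)\ge b\ge\eta(y)$. Thus $Y\in\IFR$.

\medskip\noindent\emph{Step 6: smaller bases.} At $b=b_{\IFR}$ we have constructed a Benford $Y\in\IFR$. For $\kappa>1$ the variable $Y^{1/\kappa}$ is Benford base $b_{\IFR}^{1/\kappa}$, and its cumulative hazard $H(x^\kappa)$ is convex. This covers every $b<b_{\IFR}$.
\end{proof}

\appendix

\section{Proofs for the Other Aging Classes}\label{app:other}

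\begin{proof}[Proof of Theorem \ref{thm:lc}]
Write $\varphi_0(y)=ye^{1-y}$. This function decreases for $y\ge1$, so the argument used for \eqref{eq:zero} shows that $1-\rho(b)$ has the same sign as $b-b_{\LC}$.

\medskip\noindent\emph{The bound.} Let $f$ be a log-concave density on $(0,\infty)$, chosen continuous on its closed support. Such a density is bounded and decays at least exponentially. So $w(x)=xf(x)$ attains its maximum, and after rescaling it does so at $1$.

The log-concave function $f(x)e^x$ is then also maximal at $1$. Indeed, otherwise its logarithm would increase at a positive linear rate on one side of $1$. The same would be true of $\log w$, because $\log x=x-1+O((x-1)^2)$. Thus $f(x)e^x$ is non-decreasing on $(0,1]$ and non-increasing on $[1,\infty)$. This stays true if we set $f=0$ at an endpoint of the support other than $1$, so we may assume that $f$ is either right-continuous or left-continuous on $(0,\infty)$.

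Let $1/b\le u\le1$ and $v=bu$. The monotonicity gives
\begin{align*}
w(uy)&\ \le\ ue^{y(1-u)}w(y)\ \le\ \varphi_0(u)w(y)&&(y\le1),\\
w(vy)&\ \le\ ve^{y(1-v)}w(y)\ \le\ \varphi_0(v)w(y)&&(y\ge1).
\end{align*}
Hence $W(y)=\sum_kw(b^ky)$ satisfies
\[
W(u)\ =\ \sum_{k\le0}w(b^ku)+\sum_{k\ge0}w(b^kv)\ \le\ \big(\varphi_0(u)+\varphi_0(v)\big)W(1).
\]
The series for $W$ converges locally uniformly, so $W$ is continuous from one side. All its values therefore lie between its essential infimum and supremum. By \eqref{eq:fold}, the ratio in the theorem is at most $\rho(b)$, and it is trivially at most $1$.

\medskip\noindent\emph{Sharpness for $b\ge b_{\LC}$.} We use the functions of \S\ref{sec:proof}, now with $c=e/\rho(b)\ge e$. Let $u$ attain the minimum defining $\rho(b)$, and put $v=bu$. The point $u$ is interior, since the expression being minimized exceeds $1$ at both endpoints. By \eqref{eq:Gprime}, $G'\le0$ on $[1/b,1]$ with equality at $u$. So again $q/b<u<p\le q<v$, and both functions in \eqref{eq:psichi} have a local maximum at $u$ with value $0$. It follows that
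\[
\eta(u)=b,\qquad b\eta(v)=1,\qquad \eta'(u)\ge0,\qquad\eta'(v)\ge0.
\]
Define $f$ by \eqref{eq:extremal} with $a=u$. The equalities show that $\log f$ is continuously differentiable at $u$ and $v$. The inequalities and Lemma \ref{lem:eta} give $[u,v]\subset[y_-,y_+]$, so all three pieces are log-concave. Hence $f$ is log-concave. By \eqref{eq:W}, $W$ has minimum $1$ and maximum $c/e=1/\rho(b)$. Normalizing $f$ gives the required lifetime.

\medskip\noindent\emph{Smaller bases.} Let $Y$ be the Benford lifetime just constructed for $b=b_{\LC}$, where $c=e$. It suffices to show that $Y^{1/\kappa}\in\LC$ for all $\kappa>1$. Put $\ell(t)=\log(e^tf(e^t))$, which is continuously differentiable where $f(e^t)>0$.

We first check that $\ell''\le0$ on each piece. On the middle piece $\ell''=-e^t$. On the outer pieces $\ell=\log(1-\varphi_0(y))$ with $y=b^{\pm1}e^t$, and
\[
\ell''\ =\ -\frac{\varphi_0(y)\big((y-1)^2-y(1-\varphi_0(y))\big)}{(1-\varphi_0(y))^2}.
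\]
This is at most $0$, because $1-\varphi_0(y)\le-\log\varphi_0(y)=y-1-\log y\le(y-1)^2/y$.

The log-concavity of $f$ says that $\ell''-\ell'+1\le0$. The density of $Y^{1/\kappa}$ is proportional to $\exp(\ell(\kappa\log x))/x$, and $x^2$ times the second derivative of its logarithm is
\[
\kappa^2\ell''-\kappa\ell'+1\ =\ (\kappa^2-\kappa)\ell''+\kappa(\ell''-\ell'+1)+(1-\kappa)\ \le\ 0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
(1) For the lower bound we may assume $L>e$. Let $p<q$ solve $Lxe^{-x}=1$, and rescale $Y\in\IFRA$ so that $H(p)=p$. Then $H(q)\ge q$, and by \eqref{eq:E}
\[
\Prob(p<Y\le q)\ \ge\ e^{-p}-e^{-q}\ =\ \frac{\log(q/p)+E(L)}L.
\]
In particular $\log(q/p)<L$. So $(p,q]$ determines an arc, and $V(Y)\ge E(L)/L$.

Conversely, for any $L>0$, let $\xi$ be a standard exponential variable and put $Y=Q(\xi)$, where
\[
\log Q(z)\ =\ \int_0^z\min(1/t,\,Le^{-t})\,dt.
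\]
Then $H=0$ on $(0,1]$, $H(Q(z))=z$, and $z/Q(z)$ is non-decreasing. Hence $Y\in\IFRA$. The variable $\log_bY$ ranges over $(0,1-E(L)/L)$, and its density at $\log_bQ(z)$ is $\max(Lze^{-z},1)\ge1$. So $D(Y)=\int(1-F_b')_+=E(L)/L$. Lemma \ref{lem:dist} completes the proof.

(2) The first two inequalities hold because $Z_{\alpha,\gamma}\in\IFR_\gamma\subset\IFRA_\gamma$. For the third we may take $Y$ to be standard exponential. Keeping only the part of \eqref{eq:fold} which comes from $[L/b,L)$, we get
\[
D(Y)\ =\ 1-\int_0^1\min(F_b',1)\,dz\ \le\ 1-\int_{L/b}^L\min\Big(e^{-x},\frac1{Lx}\Big)dx.
\]
The last integrand has integral $1-E(L)/L$ over $(0,\infty)$. The omitted ranges contribute at most $L/b+e^{-L}=(1+L)/b$.

(3) If $Y\in\NBU$ has median $m$, then $S(2m)\le1/4$, so $\Prob(m<Y\le2m)\ge1/4$. For $b>16$ this exceeds the length $\log_b2$ of the corresponding arc, and $Y$ is not Benford.

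For $b\le16$, take the Benford lifetime with $S(x)=-\log_bx$ on $[1/b,1]$. The $\NBU$ inequality is trivial unless $x,y>1/b$ and $x+y<1$. In that case write $x=2^{-s-d}$ and $y=2^{-s+d}$, where $|d|<2$. Since $t^{-2}\log\cosh t$ decreases for $t>0$ and $\cosh(2\log2)=17/8>2$,
\[
-\log_2(x+y)\ =\ s-1-\log_2\cosh(d\log2)\ \le\ s-1-\frac{d^2}4\ \le\ \frac{s^2-d^2}4.
\]
As $\log_2b\le4$, this gives $S(x+y)\le(s^2-d^2)/(\log_2b)^2=S(x)S(y)$.
\end{proof}

\section{Proofs of Numerical Estimates}\label{app:num}

\begin{proof}[Proof of Corollary \ref{cor:eight}]
We have $b_{\LC}\le b_{\IFR}$, because $\LC\subset\IFR$. The pair $(u,v)=(0.5,4.12)$ gives $\log u+e^{1-u}+e^{1-v}=0.9997\ldots$, so $b_{\IFR}\le8.24$.

To prove $b_{\LC}>8$, we show that $T(u)=ue^{1-u}+8ue^{1-8u}$ exceeds $1$ on $[1/8,1]$. This is clear at the endpoints. In between, $T'$ has the sign of
\[
\theta(u)=7u+\log\frac{1-u}{8(8u-1)},\qquad\text{where}\qquad\theta'(u)=7-\frac7{(1-u)(8u-1)}.
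\]
So $\theta$ decreases, then increases, then decreases, and $T$ has at most one interior local minimum. Since $T'(0.65)=-0.007\ldots$ and $T'(0.66)=0.003\ldots$, that minimum lies in $[0.65,0.66]$. The function $ye^{1-y}$ is convex for $y\ge2$, so its tangent at $y=5.24$ gives, on this interval,
\[
T(u)\ \ge\ ue^{1-u}+e^{-4.24}\big(5.24-4.24(8u-5.24)\big).
\]
The right side is concave, and its values at $0.65$ and $0.66$ are $1.00033\ldots$ and $1.00031\ldots$. Hence $\rho(8)>1$, and $b_{\LC}>8$.

Finally, apply Lemma \ref{lem:arcs} with $b=10$ and $(u,p,q)=(0.35,0.73,1.32)$. The ratio of exponentials in \eqref{eq:arcs} is less than $1.178$, while $\log(p/u)>0.7351$ and $\log(q/p)<0.5924$. Thus every $Y\in\IFR$ has
\[
V(Y)\ >\ \frac{0.7351-1.178\cdot0.5924}{2.178\,\log10}\ >\ 0.0074.
\]
The corollary now follows from Theorems \ref{thm:main} and \ref{thm:lc} and Lemma \ref{lem:dist}.
\end{proof}

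\begin{thebibliography}{CLM}

\bibitem[BP]{BP}
R. E. Barlow and F. Proschan, \emph{Statistical Theory of Reliability and Life Testing: Probability Models}, Holt, Rinehart and Winston, New York, 1975.

\bibitem[Ben]{Ben}
F. Benford, \emph{The law of anomalous numbers}, Proc. Amer. Philos. Soc. \textbf{78} (1938), 551--572.

\bibitem[BH]{BH}
A. Berger and T. P. Hill, \emph{The mathematics of Benford's law: a primer}, Stat. Methods Appl. \textbf{30} (2021), 779--795. arXiv:1909.07527.

\bibitem[BT]{BT}
A. Berger and I. Twelves, \emph{On the significands of uniform random variables}, J. Appl. Probab. \textbf{55} (2018), no. 2, 353--367.

\bibitem[CLM]{CLM}
V. Cuff, A. Lewis and S. J. Miller, \emph{The Weibull distribution and Benford's law}, Involve \textbf{8} (2015), no. 5, 859--874. arXiv:1402.5854.

\bibitem[DL]{DL}
L. D\"umbgen and C. Leuenberger, \emph{Explicit bounds for the approximation error in Benford's law}, Electron. Commun. Probab. \textbf{13} (2008), 99--112.

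\bibitem[EL]{EL}
H.-A. Engel and C. Leuenberger, \emph{Benford's law for exponential random variables}, Statist. Probab. Lett. \textbf{63} (2003), no. 4, 361--365.

\bibitem[Gl]{Gl}
R. E. Glaser, \emph{Bathtub and related failure rate characterizations}, J. Amer. Statist. Assoc. \textbf{75} (1980), 667--672.

\bibitem[Hi]{Hi}
T. P. Hill, \emph{A statistical derivation of the significant-digit law}, Statist. Sci. \textbf{10} (1995), no. 4, 354--363.

\bibitem[LSE]{LSE}
L. M. Leemis, B. W. Schmeiser and D. L. Evans, \emph{Survival distributions satisfying Benford's law}, Amer. Statist. \textbf{54} (2000), no. 4, 236--241.

\bibitem[MN]{MN}
S. J. Miller and M. J. Nigrini, \emph{Order statistics and Benford's law}, Int. J. Math. Math. Sci. (2008). arXiv:math/0601344.

\bibitem[Ne]{Ne}
S. Newcomb, \emph{Note on the frequency of use of the different digits in natural numbers}, Amer. J. Math. \textbf{4} (1881), 39--40.

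\bibitem[Oz]{Oz}
K. Ozawa, \emph{Continuous distributions on $(0,\infty)$ giving Benford's law exactly}, preprint, 2019. arXiv:1905.02031.

\end{thebibliography}
\end{document}
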